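\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kl}{\mathrm{kl}}

\title{Instability of fully grown decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees are widely believed to be unstable. It has also been argued that a tree with $v$ leaves has hypothesis stability $1/v$, so that a fully grown tree is about as stable as the nearest neighbor rule. We decide between these views in a standard high-dimensional model. Let the label be independent of $d$ uniform features, with any class probability other than $0$, $1/2$ and $1$. We prove that when $d$ is a large enough polynomial in the sample size $m$, removing one training example changes the prediction of the fully grown CART tree at a new point with probability bounded below by a constant. The same holds when such irrelevant features are appended to any non-degenerate noisy problem on finitely many binary features. In the first model, trees of depth $o(m/\log d)$ are stable, and this order of depth is sharp. The proof exhibits a chain reaction: one altered split alters further splits, and their number doubles repeatedly until the two trees disagree on a constant fraction of the input space.
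\end{abstract}

\section{Introduction}

A fitted model supports conclusions only if it would survive a small accident in the collection of the data. The smallest such accident is the loss of one training example. The probability that this changes the predicted class at a new point is the hypothesis stability of the learning algorithm.

The notion originates in the work of Rogers, Devroye and Wagner \cite{RW,DW}, and was developed by Kearns and Ron \cite{KR} and by Bousquet and Elisseeff \cite{BE}. The model case is the nearest neighbor rule. Although it fits every noisy label, its hypothesis stability is at most $1/m$ under every distribution and in every dimension.

Breiman \cite{Bag} contrasted nearest neighbors with decision trees, found the latter unstable in experiments, and proposed bagging as a remedy. Bagging is now known to stabilize any algorithm with bounded outputs \cite{SBW}, and several tree learners have been designed for stability \cite{HY,BD}. Much less has been proved about the instability that these methods address. Li and Belford \cite{LB} traced it to almost equally good splits, and B\"uhlmann and Yu \cite{BY} analyzed the fluctuation of a single threshold. Neither analysis tells us whether the effect of one example on a whole tree vanishes as the sample grows.

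Arsov, Pavlovski and Kocarev \cite{APK} asked how hypothesis stability depends on the size of a tree. They viewed a leaf as a set of nearest neighbors, stated the bound $1/v$ for a tree with $v$ leaves, and concluded that deep trees are the most stable. Their argument keeps the partition fixed when an example is removed. The question it leaves is whether the changes of the partition matter on ordinary data. We show that they can dominate completely. Our results concern the unmodified CART algorithm \cite{CART} with the Gini criterion, in dimension $m^C\le d\le \exp(m^{1/5})$:
\begin{itemize}
\item[(1)] for uniform features and independent labels with class probability $p\notin\{0,1/2,1\}$, the hypothesis stability of the fully grown tree is at least a constant $c(p)>0$ (Theorem~\ref{thm:main});
\item[(2)] the same holds in the presence of informative binary features, for instance when the label is one binary feature flipped with an arbitrarily small fixed probability (Theorem~\ref{thm:signal});
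\item[(3)] in the setting of (1), a tree of depth $h$ has hypothesis stability $O(h\log d/m)$, and the full tree has depth $\Theta(m/\log d)$ (Theorem~\ref{thm:depth}).
\end{itemize}
These distributions contain no structure designed against the algorithm, and dimensions of this size are usual in the consistency theory of CART \cite{KT}. We know of no earlier non-vanishing lower bound on the hypothesis stability of CART in such a model.

The mechanism is as follows. With many irrelevant features, the tree repeatedly cuts off a thin slab containing $\Theta(\log d)$ examples, mostly of the minority class. Consider two trees grown on neighboring training sets, and an example that one tree has cut off and the other has not. The second tree is attracted to features in which this example is extreme, and the first is not. If the second tree uses such a feature, it creates $\Theta(\log d)$ new examples on which the trees differ. We prove that this process is supercritical.

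The preference of CART for cuts near the ends of noise features is classical \cite{CART,Ish,CKT}. To quantify it we use the sharp form of Pinsker's inequality from \cite{KS,OW}. Our two main estimates adapt the monotonicity argument of Harris \cite{Har} and the switching method for random graphs \cite{Wor}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:shape} describes one tree, and Section~\ref{sec:prop} follows the difference between two. The stability theorems are proved in Section~\ref{sec:stab}, and Section~\ref{sec:concl} lists what remains open.

\section{Prerequisites and notation}\label{sec:pre}

A training set $\D$ consists of $m$ i.i.d.\ examples $z_i=(x_i,y_i)$ with $y_i\in\{0,1\}$. We call an example a \emph{one} or a \emph{zero} according to its label. Removing $z_i$ gives $\D^{\backslash i}$, and replacing it by an independent copy gives $\D^i$. The learned classifier is $f_\D$.

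\begin{definition}[Hypothesis stability]
For the classification loss $\ell$ and an independent example $z=(x,y)$, let
\[
\beta(m)=\mathbf{E}_{\D,z}\big[|\ell(f_\D,z)-\ell(f_{\D^{\backslash i}},z)|\big]=\PP\big[f_\D(x)\ne f_{\D^{\backslash i}}(x)\big].
\]
\end{definition}

Our algorithms are symmetric, so $i$ is immaterial. The triangle inequality gives
\begin{equation}\label{eq:replace}
\PP[f_\D(x)\neq f_{\D^i}(x)]\le 2\beta(m).
\end{equation}

\begin{definition}[Gini tree]
Consider a node with $n$ examples, a fraction $\rho$ of which are ones. A \emph{cut} divides them into two nonempty sides by thresholding one feature. Suppose that one side has $s$ examples, $a=qs$ of them ones, and that the other has a fraction $q'$ of ones. The \emph{gain} of the cut is
\begin{equation}\label{eq:gain}
G=s(q-\rho)^2+(n-s)(q'-\rho)^2=\frac{n(a-\rho s)^2}{s(n-s)}.
\end{equation}
The \emph{fully grown Gini tree} splits every node containing both labels by a cut of largest gain. Ties go to the smallest feature index and then to the leftmost cut. The threshold is placed between the two adjacent values by any fixed rule, such as the midpoint. The \emph{tree of depth $h$} stops at depth $h$. Leaves predict their majority label.
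\end{definition}

The gain is half the decrease in weighted Gini impurity, and it equals the decrease in squared error. A cut is \emph{perfect} if it separates the ones from the zeros. When perfect cuts exist, they are exactly the cuts of largest gain.

For a binomial variable $Z$ with mean $\lambda$ and for $t>0$, we use the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\PP[Z\le\lambda/2]\le e^{-\lambda/8},\qquad \PP[Z\ge t]\le(e\lambda/t)^t .
\end{equation}

\paragraph{Setting of Sections~\ref{sec:shape} and~\ref{sec:prop}.}
Fix $p\in(0,1/2)$ and put $\bar p=(2p+1)/4$ and $\nu=1-2\bar p$. There are $m+1$ examples with fixed labels, including two distinguished ones $o_A$ and $o_B$. Training set $A$ omits $o_B$, and training set $B$ omits $o_A$. The fraction of ones in each lies in $[p/2,\bar p]$. The feature values $x_{ij}$, $j\le d$, are independent and uniform on $[0,1]$, and we call $(x_{ij})_i$ \emph{column} $j$. We write $\Lambda=\log d$ and assume
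\[
C_0\log m\le\Lambda\le m^{1/4}.
\]
Constants depend only on $p$. The constant $C_0$ is chosen last, and $m$ is sufficiently large.

\section{The shape of a decision tree grown on noise}\label{sec:shape}

\subsection{Cuts along one feature}

Let $\kl$ be the binary relative entropy. Taylor's formula gives
\[
\phi_\rho(q):=\frac{\kl(q\|\rho)}{(q-\rho)^2}=\int_0^1\frac{(1-t)\,dt}{q_t(1-q_t)},\qquad q_t=\rho+t(q-\rho).
\]
Hence $\phi_\rho$ is strictly convex and at least $2$. For $\rho<1/2$ its derivative vanishes at $q=1-\rho$, so its minimum is
\[
K(\rho)=\frac{\log((1-\rho)/\rho)}{1-2\rho},
\]
as in \cite{KS,OW}. The ratio $\phi_\rho(1/2)/K(\rho)$ is continuous and exceeds $1$ on $(0,\bar p]$, and it tends to $2$ as $\rho\to0$. We can therefore fix $\gamma\in(0,1/4]$ such that
\begin{equation}\label{eq:gap}
\phi_\rho(q)\ge(1+4\gamma)K(\rho)\qquad\text{for }q\le1/2,\ 0<\rho\le\bar p.
\end{equation}

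A \emph{state} $S$ is a set of $n\le m$ examples, with $n_1=\rho n$ ones and $n_0$ zeros. It is \emph{admissible} if $n\ge\nu m$ and $0<\rho\le\bar p$. For an admissible state put
\[
\kappa(S)=\frac{\Lambda}{K(\rho)},\qquad s_*(S)=\Big\lceil\frac{(1-\gamma)\kappa(S)}{(1-2\rho)^2}\Big\rceil .
\]
The state is \emph{terminal} if $n_1\le s_*(S)$. A cut is \emph{strong} if its gain is at least $(1-\gamma)\kappa(S)$.

Let $C_1=8/\nu^2$, $C_2=4C_1/\nu$ and $\omega=C_2\Lambda/m$. A column is \emph{regular} at $S$ if each of $[0,\omega]$ and $[1-\omega,1]$ contains more than $2C_1\Lambda$ examples of $S$, and every strong cut of the column has a side with $a$ ones among $s$ examples, where
\begin{equation}\label{eq:regular}
a>s/2,\qquad a\ge\kappa(S)/3,\qquad s\le C_1\kappa(S).
\end{equation}
That side then lies in a slab of width at most $\omega$ at one end of the feature.

\begin{lemma}[One column]\label{lem:column}
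Fix an admissible state $S$ and a column.
\begin{itemize}
\item[(a)] The column has a strong cut with probability at most $d^{-1/2}$. This uses only that it orders $S$ uniformly at random.
\item[(b)] It is irregular with probability at most $d^{-1-\gamma}$.
\item[(c)] With probability at least $d^{-1+\gamma/2}$, it is regular and has a strong cut if $S$ is not terminal, or a perfect cut if $S$ is terminal.
\end{itemize}
\end{lemma}

\begin{proof}
A random ordering of the labels is a sequence of independent Bernoulli$(\rho)$ variables conditioned on having sum $n_1$. This sum is the mode, so it has probability at least $1/(n+1)$. The first $s$ examples therefore contain exactly $a$ ones with probability at most
\begin{equation}\label{eq:ld}
(n+1)\exp\big(-s\,\kl(q\|\rho)-(n-s)\,\kl(q'\|\rho)\big).
\end{equation}
By \eqref{eq:gain} this is at most $2me^{-K(\rho)G}$. There are at most $m^2$ pairs $(a,s)$, so a strong cut exists with probability at most $2m^3d^{-3/4}$. This proves (a).

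Similarly, a gain above $2\kappa(S)$ occurs with probability at most $2m^3d^{-2}$. By \eqref{eq:gap}, a strong cut with $q,q'\le1/2$ occurs with probability at most $2m^3d^{-1-2\gamma}$. Any other strong cut has a side with $q>1/2$ and $s\nu^2/4\le G\le2\kappa(S)$. Then $s\le C_1\kappa(S)\le n/2$, so $G\le2a$, and \eqref{eq:regular} follows. Each end interval contains at least $4C_1\Lambda$ examples in expectation, so \eqref{eq:chernoff} completes (b).

For (c), first let $S$ be non-terminal. Take $s=s_*(S)$ and $a=\lceil(1-\rho)s\rceil\le n_1$. A cut with these counts is strong. The inequality $\prod_{i<a}(1-i/n_1)\ge e^{-a^2/n_1}$, its analogue for zeros, and the standard lower bound on a binomial term show that these counts have probability at least
\[
\frac1{s+1}\exp\Big(-s\,\kl(a/s\|\rho)-\frac{a^2}{n_1}-\frac{s^2}{n_0}\Big).
\]
Rounding $a$ and $s$ changes the first term of the exponent by $O(\log m)$, so $s\,\kl(a/s\|\rho)\le(1-\gamma)\Lambda+O(\log m)$. Also $s^2/n_0=O(1)$. If $n_1\ge\sqrt m$, then $a^2/n_1=O(1)$. Otherwise $K(\rho)\ge\frac14\log m$, and $a^2/n_1\le a=o(\Lambda)$.

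If $S$ is terminal, then $\rho=O(m^{-3/4})$ and $\log(e/\rho)=(1+o(1))K(\rho)$. All the ones come first with probability $\binom n{n_1}^{-1}\ge(\rho/e)^{s_*(S)}$.

In both cases the probability is at least $\exp(-(1-\gamma+o(1))\Lambda-O(\log m))\ge2d^{-1+\gamma/2}$. Subtracting the bound in (b) gives (c).
\end{proof}

\subsection{Peeling runs}

We now define a process with an exact monotonicity property. Later we show that it coincides with the main branch of the tree.

The \emph{margin} $M_j$ of column $j$ is the set of all examples whose value lies outside the \emph{middle} $(\omega,1-\omega)$. An \emph{end set} of column $j$ at $S$ is a nonempty proper subset of $S$ of the form $\{i\in S:x_{ij}\le\theta\}$ or $\{i\in S:x_{ij}\ge1-\theta\}$, with $\theta\le\omega$. If it has $a$ ones among $s$ examples, its \emph{value} is
\[
V(a,s)=\frac{n\,(a-\rho s)_+^2}{s(n-s)}.
\]
The \emph{score} of the column at $S$ is the largest value of its end sets, or $0$ if it has none.

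\begin{definition}[Peeling run]
Run $A$ starts from training set $A$, and run $B$ from training set $B$. At each step, the column of highest score among those not yet used by that run \emph{wins} and becomes used. Its best end set is removed from the state, unless its score is $0$. Ties are broken as in the tree. A run halts at a terminal or inadmissible state, or after $m$ steps.
\end{definition}

\begin{lemma}[Monotonicity]\label{lem:mono}
If $V(a-1,s-1)>0$ and $s<n$, then $V(a,s)>V(a-1,s-1)$. Consequently, moving a one to the middle of a column does not increase the score of that column at any state.
\end{lemma}

\begin{proof}
Increase $a$ and $s$ at unit speed. Since $0<a-\rho s\le(1-\rho)s$, the derivative of $\log V$ is
\[
\frac{2(1-\rho)}{a-\rho s}-\frac1s+\frac1{n-s}>0 .
\]
After a one $u\in S$ is moved to the middle, each end set is a former end set with $u$ deleted if present, or is $S\setminus\{u\}$. The latter has value $0$.
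\end{proof}

Each run is a deterministic function of the data, so we may examine the steps of the two runs in any interleaved order. An \emph{exploration} is such an order, in which the run to move next is chosen from the past. The \emph{past} consists of the earlier winners and all entries of their columns. A column is \emph{revealed} once it has won an examined step of either run. At that step it is called \emph{new}.

The \emph{exploration without $j$} follows the same rules with column $j$ unavailable. It is independent of column $j$, and it agrees with the actual exploration until $j$ is revealed.

\begin{lemma}[Leaving a column out]\label{lem:out}
For a step $t$, an end $e$ of $[0,1]$ and a size $s$, let $W(j,t,e,s)$ be the following event. In the state at step $t$ of the exploration without $j$, the $s$ examples nearest to $e$ in column $j$ form an end set that would beat the winner of that step. Then the sum of $\PP[W(j,t,e,s)]$ over all $j,t,e,s$ is at most $8m^3$.
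\end{lemma}

\begin{proof}
On $W(j,t,e,s)$, column $j$ is revealed by step $t$ of the actual exploration. For fixed $(t,e,s)$, at most $2m$ of these events can therefore occur together. There are at most $4m^2$ such triples.
\end{proof}

Whenever a new column removes a set, the corresponding event $W$ occurs. Thus, if a property has probability at most $\delta$ given $W$ and the other columns, then the probability that any such new column has it is at most $8m^3\delta$.

\begin{lemma}[The trunk of the tree]\label{lem:trunk}
Let $d_0=\lceil d^{1/4}\rceil$. With probability at least $1-m^{-2}$, the following hold for both runs.
\begin{itemize}
\item[(a)] Each step is the cut that the Gini tree makes at that state. The cut is strong, and its column is regular there and has index above $d_0$.
\item[(b)] The last state has at least $\nu m$ zeros. Either it has no ones, or it is terminal, the tree makes a perfect cut there, and every unused column is regular there.
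\item[(c)] From a state with $n_1$ ones, at most $3n_1\log(em/n_1)/(\nu\Lambda)$ steps remain.
\item[(d)] Every set of at most $\Lambda/10$ examples with both labels has a perfect cut in one of the first $d_0$ columns.
\end{itemize}
\end{lemma}

\begin{proof}
We exclude four events.

First, we require that for every admissible state, more than $m$ columns have the property in Lemma~\ref{lem:column}(c). Their expected number is at least $d^{\gamma/2}\ge m^2$, so this fails with probability at most $2^{m+1}e^{-m^2/8}$. We also require (d). It fails with probability at most $2^{m+1}\exp(-d_0d^{-1/10})$.

Second, we require that at every admissible state of a run, all columns unused by that run are regular. Apply Lemma~\ref{lem:column}(b) to column $j$ and the states of the run without $j$, and sum over $j$. The failure probability is $O(md^{-\gamma})$.

Third, we require that none of the first $d_0$ columns has a strong cut at such a state while unused. The same argument with Lemma~\ref{lem:column}(a) gives failure probability $O(md^{-1/4})$.

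Fourth, we require that a column which has removed a set never has a strong cut at a later admissible state of the same run. Explore that run alone. Condition on $W(j,t,e,s)$, on the other columns, and on the identities and values of the $s$ extreme examples. This determines how the run would continue after removing those examples with column $j$. The rest of the state is still in uniformly random order along column $j$. Lemmas~\ref{lem:column}(a) and~\ref{lem:out} give failure probability $O(m^4d^{-1/2})$.

The total is at most $m^{-2}$. Assume that all four requirements hold, and consider an admissible non-terminal state. It has a strong cut, so all cuts of largest gain are strong. Their columns are unused, and hence regular. Each of these cuts therefore splits off an end set whose value equals its gain. No end set has value above the gain of its cut, so the run and the tree make the same choice.

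By \eqref{eq:regular}, each step decreases $\rho$ and increases $n_0-n_1$, which is initially at least $\nu m$. The next state is thus admissible or has no ones. Induction gives (a) and (b).

Finally, $K(\rho)\le\nu^{-1}\log(m/n_1)$. A step that removes $a\ge\kappa(S)/3$ ones therefore satisfies
\[
1\le\frac{3}{\nu\Lambda}\sum_{i=n_1-a+1}^{n_1}\log\frac mi .
\]
Summing over the remaining steps gives (c).
\end{proof}

\section{Propagation of a single change}\label{sec:prop}

\subsection{The law of a new column}

The next lemma holds conditionally on the past of both runs. It says that a run has no attraction to ones that it has lost, and a definite attraction to ones that it still has, whatever the other run has done with them.

\begin{lemma}[Absent and present examples]\label{lem:new}
In any exploration, condition on the past and on the event that the next step, made by run $R$, is won by a new column $J$. Let $Q$ and $U$ be disjoint sets of ones determined by the past.
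\begin{itemize}
\item[(a)] If $Q$ is disjoint from the state of $R$, then $|M_J\cap Q|$ is stochastically dominated by a binomial variable with parameters $|Q|$ and $2\omega$.
\item[(b)] Suppose that $Q$ lies in the state of $R$, that $U$ lies in the states of both runs, and that $|U|\le\mu$, where $\mu>0$. Then, for every $g>0$,
\[
\PP\big[M_J\cap Q=\emptyset,\ |M_J\cap U|>g\big]\le\frac1{1+g|Q|/\mu}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Condition further on $J=j$ and on all other columns. Column $j$ is then uniform on the set $\Omega$ of columns that lose every past step and win the present one. A change of the column that keeps its present score and increases no past score preserves membership in $\Omega$.

For (a), take $i\in Q$ and fix all entries of the column except $x_{ij}$. The present score does not depend on $x_{ij}$. By Lemma~\ref{lem:mono}, the set of permitted values of $x_{ij}$ contains the whole middle whenever it is nonempty. Hence $i\in M_j$ has probability at most $2\omega$ given all other entries. Exposing the examples of $Q$ one at a time proves (a).

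For (b), call the displayed event $E$. Take $u\in U$ and $i\in Q$. On $E\cap\{u\in M_j\}$, exchange $x_{uj}$ and $x_{ij}$. Every past or present state contains $u$. If it also contains $i$, as all states of $R$ so far do, its score is unchanged. Otherwise the exchange just moves $u$ to the middle, and the score does not increase.

The exchange thus preserves $\Omega$ and Lebesgue measure, and its image satisfies $M_j\cap Q=\{i\}$. Therefore
\[
\PP[E,\ u\in M_j]\le\PP[M_j\cap Q=\{i\}].
\]
Summing over $u$ and $i$ gives $g|Q|\,\PP[E]\le\mu\,\PP[|M_j\cap Q|=1]\le\mu(1-\PP[E])$.
\end{proof}

\subsection{The doubling argument}

\begin{proposition}[Divergence of the runs]\label{prop:div}
There are constants $\alpha,c>0$ with the following property, where $k=\Lambda/\log(1/\alpha)$. With probability at least $c$, the conclusions of Lemma~\ref{lem:trunk} hold, and one run uses at least $cm/\Lambda$ columns that the other never uses. Each of these columns removes at most $\Lambda/10$ examples, of which at least $k/4$ are ones.
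\end{proposition}

\begin{proof}
Let $C_3=2600$, and fix $\epsilon\in(0,1/100)$ with $2^5(9\epsilon)^{1/(100C_3)}\le e^{-1}$. For $\alpha<p/2$ put
\[
\mu=\alpha m,\qquad g=\lfloor k/10\rfloor,\qquad \zeta=\omega\mu/g\le11C_2\,\alpha\log(1/\alpha).
\]
The number $\zeta$ compares the rates in the two parts of Lemma~\ref{lem:new}. We choose $\alpha$ small in terms of $p$ and $\epsilon$, which makes $\zeta$ as small as needed.

Let $N_r=2^{r-1}$, and let $r^*$ be the largest $r$ with $N_r\le\epsilon\mu/(8C_3k)$. Put
\[
w_1=\lfloor\epsilon\mu/(2k)\rfloor,\qquad w_r=C_3\max\{N_r,\lceil\mu/g^2\rceil\}\quad(r\ge2).
\]
We have $r^*\le\log_2m$ and $\mu/g^2\ge1$, and $k/\log m$ is large when $C_0$ is. Hence
\begin{equation}\label{eq:budget}
w_{r+1}\le2w_r,\qquad\sum_{r\le r^*}w_r\le\epsilon\mu/k .
\end{equation}

\medskip\noindent\emph{Step 1: a common start.}
Advance each run until it has at most $\mu$ ones or halts. Let $I$ be the event that neither run has halted, $A$ still has $o_A$, and $B$ still has $o_B$.

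By Lemma~\ref{lem:trunk}, with probability at least $1-m^{-2}$ run $A$ has not halted and has at least $0.9\mu$ ones. The ones play symmetric roles, so it has not halted and retains $o_A$ with probability at least $\alpha$. Given the $m-1$ common examples, the two runs are independent copies of each other. Jensen's inequality gives $\PP[I]\ge\alpha^2$.

On $I$, the runs have made identical steps. To see this, compare $A$ with the run in which every feature of $o_A$ is set to $1/2$. By Lemma~\ref{lem:mono}, this strictly lowers each positive value of an end set containing $o_A$, and it leaves the values of the other end sets unchanged. The two runs thus agree as long as $A$ does not remove $o_A$. Run $B$ agrees with the same comparison run.

From now on, call a one \emph{fresh} if it belonged to both states at the end of Step~1 and lies in the margin of no column revealed since. Fresh ones belong to both current states, and there are at most $\mu$ of them.

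\medskip\noindent\emph{Step 2: the stages.}
On $I$ we continue in stages $r=1,\dots,r^*$. The \emph{mover} is $A$ in odd stages and $B$ in even stages. It advances until it has revealed $w_r$ new columns. In between, it may use any number of columns already revealed by the other run.

Stage $r$ receives a set $\Delta_{r-1}$ of ones that are present in the mover and absent from the other run. We start with $\Delta_0=\{o_A\}$. Put $b_r=\min\{|\Delta_{r-1}|,\lfloor\mu/g\rfloor\}$. Divide $\Delta_{r-1}$ as evenly as possible into the fewest \emph{blocks} of size at most $b_r$. Each block has size at least $b_r/3$. A column \emph{hits} a set if its margin meets that set.

For every block $Q$, list the first $N_r$ new columns of the stage that hit $Q$. When a column is listed, choose $g$ of the ones that it removes and that were fresh just before it was revealed. They form its \emph{group}. All choices follow a fixed rule.

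We \emph{abort} if the mover halts, or if a new column removes at most $g$ fresh ones. Otherwise the stage \emph{succeeds} if some list reaches length $N_r$. We then \emph{mark} the columns of the first such list, and let $\Delta_r$ be the union of their groups. We continue only after a success.

The groups are disjoint, so $|\Delta_r|=N_rg$. The mover has removed them and the other run has not, as the next stage requires. Since $g\le\lfloor\mu/g\rfloor$, stage $r$ has at most $N_r$ blocks. The definitions of $w_r$ and $b_r$ also give
\begin{equation}\label{eq:balance}
C_3N_r/2\le w_r\,g\,b_r/\mu\le C_3N_r\qquad(r\ge2).
\end{equation}

\medskip\noindent\emph{Step 3: aborting is unlikely.}
Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:trunk} hold and that, on $I$, the following two statements hold.
\begin{itemize}
\item[(G1)] Every column unrevealed at the end of Step~1 has at most $4k$ fresh ones in its margin.
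\item[(G2)] Suppose that a new column of some stage removes at most $5k$ ones, from a state in which at most a fraction $9\epsilon$ of the ones are not fresh. Then at most $g/(8C_3)$ of the ones it removes are not fresh.
\end{itemize}
For (G1), use the exploration without $j$. Column $j$ violates the bound with probability at most $(2e\omega\mu/(4k))^{4k}\le\alpha^{2k}=d^{-2}$, for small $\alpha$.

For (G2), condition on $W(j,t,e,s)$, on the other columns, and on the number $a\le5k$ of ones in the end set. These ones form a uniform $a$-subset of the ones of the state. The bound is violated with probability at most $2^{5k}(9\epsilon)^{g/(8C_3)}\le e^{-k}$. Lemma~\ref{lem:out} now gives $\PP[\mathcal G]=1-o(1)$.

On $I\cap\mathcal G$, at most $4\epsilon\mu$ ones cease to be fresh during all the stages, by (G1) and \eqref{eq:budget}. Each state therefore has between $\mu/2$ and $\mu$ ones, and (G2) applies to every new column. We have $\alpha/2\le\rho\le\alpha/\nu$, so $3k/4\le\kappa(S)\le2k$ for small $\alpha$. By \eqref{eq:regular}, each step removes at least $k/4$ ones and at most $2C_1k\le\Lambda/10$ examples. In particular, each new column removes more than $g$ fresh ones, and we never abort.

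\medskip\noindent\emph{Step 4: three failures.}
Let $H_r=3w_r$ for $r<r^*$, and let $H_{r^*}=\lceil6\mu/(\nu k)\rceil$. For a stage $r$ that is reached and a block $Q$ of that stage, define the following events.
\begin{itemize}
\item[(F1)] The stage does not abort, the mover has at least a quarter of $Q$ before each step, and fewer than $N_r$ new columns hit $Q$.
\item[(F2)] Continue the \emph{other} run alone from the start of the stage. More than $N_r/4$ of the first $H_r$ new columns of that continuation hit $Q$.
\item[(F3)] More than $N_rg/4$ examples in the groups listed for $Q$ lie in the margin of a new column of the stage that comes after their own column.
\end{itemize}
We bound their probabilities given the past at the start of the stage.

For (F1), apply Lemma~\ref{lem:new}(b) to the part of $Q$ that the mover still has, with $U$ the set of fresh ones. While that part has at least $b_r/12$ examples, each new column hits $Q$ or causes an abort with conditional probability at least $gb_r/(13\mu)$. Count all remaining trials as hits after an abort, or once that part is smaller. For $r\ge2$, the count dominates a binomial variable with mean at least $100N_r$, by \eqref{eq:balance}. Hence (F1) has probability at most $e^{-12N_r}$. For $r=1$, its probability is at most $(1+g/\mu)^{-w_1}\le1-\epsilon/30$.

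The continuation in (F2) is also an exploration, and $Q$ is absent from the run that it advances. By Lemma~\ref{lem:new}(a), the number of hits is dominated by a binomial variable with mean $2\omega b_rH_r$. For $r=1$ this mean is at most $\zeta$, which therefore bounds the probability of (F2). For $r\ge2$ the mean is at most $C_4\zeta N_r$, with $C_4$ independent of $\alpha$. This follows from \eqref{eq:balance} when $r<r^*$, and from $N_{r^*}>\epsilon\mu/(16C_3k)$ when $r=r^*$. So (F2) has probability at most $(4eC_4\zeta)^{N_r/4}\le e^{-12N_r}$.

For (F3), a group is absent from the mover from the moment it is chosen. Apply Lemma~\ref{lem:new}(a) at each new column to the union of the groups listed so far. The count is dominated by a binomial variable with mean $2\omega w_rN_rg\le\zeta N_rg$. So (F3) has probability at most $(4e\zeta)^{N_rg/4}\le e^{-12N_rg}$.

Given the past at the end of stage $1$, a failure at any later stage thus has probability at most $\sum_{r\ge2}3N_re^{-12N_r}<1/2$. That past determines whether (F1) occurred in stage $1$. Consequently, the probability that $I$ and $\mathcal G$ hold and no failure occurs is at least
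\begin{equation}\label{eq:prob}
\PP[I]\big(\epsilon/60-\zeta-o(1)\big)-o(1)\ge\alpha^2\epsilon/100 .
\end{equation}

\medskip\noindent\emph{Step 5: without failures, every stage succeeds.}
Work on the event in \eqref{eq:prob}. Stage $1$ succeeds, since otherwise no column hits $o_A$ and (F1) occurs. Suppose that a stage $r\ge2$ is reached and does not succeed. We count the examples of $\Delta_{r-1}$ that the mover removes during it.

Columns from Step~1 have been used by both runs. Each example of $\Delta_{r-1}$ was fresh until its own marked column was revealed. It can therefore be removed in only three ways.
\begin{itemize}
\item[$\bullet$] \emph{By its own marked column.} During stage $r$, the mover uses at most $w_{r-1}+w_r\le H_{r-1}$ columns that were unrevealed at the start of stage $r-1$. All marked columns hit the same block of that stage. Since (F2) did not occur there, the mover uses at most $N_{r-1}/4$ of them. This accounts for at most $|\Delta_{r-1}|/4$ examples.
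\item[$\bullet$] \emph{By a later new column of stage $r-1$.} Since (F3) did not occur, this accounts for at most $|\Delta_{r-1}|/4$ examples.
\item[$\bullet$] \emph{By a new column of stage $r$.} If there is one block, fewer than $N_r$ such columns hit $\Delta_{r-1}$. If there are several, then $N_{r-1}>\mu/g^2$, and the stage has only $w_r=C_3N_r$ new columns. By (G2), each removes at most $g/(8C_3)$ examples of $\Delta_{r-1}$. The total is at most $N_rg/8=|\Delta_{r-1}|/4$.
\end{itemize}
The mover thus keeps a quarter of $\Delta_{r-1}$, and hence a quarter of some block, throughout the stage. Then (F1) occurs for that block, a contradiction.

In the last stage the mover uses $N_{r^*}$ marked columns, none of which was revealed before that stage. By Lemma~\ref{lem:trunk}(c), the other run has at most $H_{r^*}$ steps left. Since (F2) did not occur, it never uses at least $3N_{r^*}/4$ of the marked columns. This is at least a constant times $m/\Lambda$. The sizes of the removed sets were bounded in Step~3.
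\end{proof}

\section{Hypothesis stability of decision trees}\label{sec:stab}

We first recall the benchmark, and then turn to trees.

\begin{example}[Nearest neighbor rule \cite{RW,DW}]
Removing $z_i$ can change the prediction at $x$ only if $x_i$ is the nearest neighbor of $x$. By symmetry, $\beta(m)\le1/m$.
\end{example}

\subsection{Fully grown trees}

\begin{theorem}[Instability of fully grown trees]\label{thm:main}
For every $p\in(0,1)\setminus\{1/2\}$ there are $c,C>0$ with the following property. Let $x$ be uniform on $[0,1]^d$, and let $y$ be independent of $x$ with $\PP[y=1]=p$. If $m\ge C$ and $m^C\le d\le\exp(m^{1/5})$, then the fully grown Gini tree satisfies
\[
\beta(m)=\PP\big[f_\D(x)\ne f_{\D^{\backslash i}}(x)\big]\ge c .
\]
\end{theorem}

\begin{proof}
By symmetry assume $p<1/2$. With probability $p^2-o(1)$, both $z_i$ and its replacement are ones and the fraction of ones lies in $[p/2,\bar p]$. Condition on such labels, and take $A=\D$ and $B=\D^i$. By \eqref{eq:replace}, it suffices to show that with constant probability the two trees disagree on a set of constant volume.

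Let $\alpha$ and $k$ be as in Proposition~\ref{prop:div}. For a small constant $\xi>0$, the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(V1)] No column has $k/4$ or more values within $\xi\Lambda/m$ of one end.
\item[(V2)] No column has $\nu m$ or more values in an interval of length $\nu/2$.
\item[(V3)] Suppose that a run removes at least $k/4$ ones in one step and never uses column $j'$. Then these ones do not all lie within $\xi$ of one end of column $j'$.
\end{itemize}
Indeed, (V1) fails with probability at most $2d(8e\xi\log(1/\alpha))^{k/4}$, by \eqref{eq:chernoff}. The Dvoretzky--Kiefer--Wolfowitz inequality shows that (V2) fails with probability $de^{-\Omega(m)}$. Using the run without $j'$, we see that (V3) fails with probability at most $4md\,\xi^{k/4}$.

Assume these statements and the event of Proposition~\ref{prop:div}. Let $R$ be the run that it provides, and let $R'$ be the other run. By Lemma~\ref{lem:trunk}, the trunk of the tree of $R'$ ends in a leaf $Z$ with label $0$ and at least $\nu m$ examples. The box $Z$ is defined by the cuts of $R'$ and possibly by one final perfect cut, in a column $j''$.

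Take a column $j\ne j''$ from the proposition. In the tree of $R$, the slab cut off by $j$ either contains only ones, or is split perfectly along a column $j'\le d_0$, by Lemma~\ref{lem:trunk}(d). Let $Z_j$ be its leaf with label $1$. We bound the side lengths of the box $Z_j\cap Z$.
\begin{itemize}
\item[$\bullet$] In coordinate $j$, which does not constrain $Z$, the length is at least $\xi\Lambda/m$ by (V1).
\item[$\bullet$] Neither run uses $j'$, so $Z_j$ has length at least $\xi$ in that coordinate by (V3). If $j'=j''$, this column is regular at the last state of $R'$, which has at most $C_1\Lambda$ ones. The final cut then removes length at most $\omega$. In either case, length at least $\xi/2$ remains.
\item[$\bullet$] In coordinate $j''$, if it differs from $j'$, the length is at least $\nu/2-\omega$ by (V2).
\item[$\bullet$] By Lemma~\ref{lem:trunk}(c), at most $6m/(\nu\Lambda)$ other coordinates are constrained. Each has length at least $1-2\omega$, so the product of these lengths is at least $e^{-24C_2/\nu}$.
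\end{itemize}
Hence $Z_j\cap Z$ has volume $\Omega(\Lambda/m)$. There are $\Omega(m/\Lambda)$ such boxes. They are disjoint, and the trees disagree on each of them.
\end{proof}

The proof allows any position of a threshold between adjacent values. It therefore also applies to independent features with arbitrary continuous distributions, such as Gaussian features.

\subsection{Trees with informative features}

\begin{theorem}[Irrelevant features destabilize noisy problems]\label{thm:signal}
Fix a distribution of $(u,y)$ on $\{0,1\}^{d'}\times\{0,1\}$ such that $0<\PP[y=1\mid u]<1$ almost surely. Suppose that for at least one $j$, the variable $\PP[y=1\mid u_j]$ is not almost surely $1/2$. Append to $u$ a vector that is uniform on $[0,1]^d$ and independent of $(u,y)$. There are $c,C>0$ such that the fully grown Gini tree has $\beta(m)\ge c$ whenever $m\ge C$ and $m^C\le d\le\exp(m^{1/5})$.
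\end{theorem}

\begin{proof}
There are finitely many subcubes of $\{0,1\}^{d'}$, so constants can be chosen uniformly over those of positive probability. With probability $1-o(1)$, the empirical frequency of every pair of a subcube and a label is within $\sqrt{\log m/m}$ of its probability. Condition on values $(u,y)$ of the training examples for which this holds.

Call a subcube \emph{flat} if, conditionally on it, each $u_j$ is independent of $y$. In a subcube, a binary feature has gain $O(\log m)$ if it is conditionally independent of $y$, and gain $\Omega(m)$ otherwise. By \eqref{eq:ld} and $\phi_\rho\ge2$, with probability $1-o(1)$ all continuous features have gain at most $\Lambda$ in all subcubes. The tree therefore splits on binary features until it reaches flat subcubes, and this top part is determined by the values $(u,y)$.

One of the flat subcubes reached, say $\Gamma$, has class probability $p\neq1/2$. If the root is flat, this is the hypothesis. Otherwise the two children of the root have different class probabilities, each an average over flat descendants. Also $0<p<1$, and we may assume $p<1/2$.

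Choose the index $i$ uniformly at random. With constant probability, $z_i$ is a one in $\Gamma$ and its replacement has the same $(u,y)$. Condition on this as well. Both trees then reach $\Gamma$ with probability $1-o(1)$. Sections~\ref{sec:shape} and~\ref{sec:prop} apply to the continuous features of the $\Omega(m)$ examples in $\Gamma$.

We check that the binary features do not alter the trunks. Let $\pi=\PP[u_j=1\mid\Gamma]$. We may assume $0<\pi<1$, since otherwise $u_j$ offers no cut. Given its counts $(n_0,n_1)$, the state of a run at a fixed step consists of uniform subsets of the zeros and ones in $\Gamma$. Let $\pi_0$ and $\pi_1$ be the fractions of its zeros and ones with $u_j=1$. Flatness and Hoeffding's inequality for sampling without replacement give, with probability $1-o(1)$ and for all admissible states of both runs,
\[
|\pi_0-\pi|=O\big(\sqrt{\log m/m}\big),\qquad|\pi_1-\pi|=O\big(\sqrt{\log m/n_1}\big).
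\]
Both sides of the cut on $u_j$ thus contain $\Omega(m)$ zeros, so it is not perfect. Since $a-\rho s=(n_0n_1/n)(\pi_1-\pi_0)$, its gain is $O(\rho\log m)$. The function $\rho K(\rho)$ is bounded, so the cut is not strong when $C$ is large. Hence the trunks are those of Lemma~\ref{lem:trunk}.

The volume calculation of Theorem~\ref{thm:main} now applies inside $\Gamma$. If a binary feature supplies the perfect cut of a slab, the factor $\xi/2$ is replaced by $\min(\pi,1-\pi)$.
\end{proof}

\subsection{Upper bounds for trees of bounded depth}

\begin{theorem}[The critical depth]\label{thm:depth}
In the setting of Theorem~\ref{thm:main}, the tree of depth $h\ge1$ has $\beta(m)=O(h\log d/m)$. With probability $1-O(m^{-2})$, the fully grown tree has depth $\Theta(m/\log d)$.
\end{theorem}

\begin{proof}
Assume $p<1/2$. The fraction of ones lies in $[p/2,\bar p]$ except with exponentially small probability, so we may apply Lemma~\ref{lem:trunk}. Each step removes $O(\Lambda)$ examples, and a terminal state has $O(\Lambda)$ ones. The trunk therefore has $\Omega(m/\Lambda)$ steps, and it has $O(m/\Lambda)$ steps by part (c). A subtree attached to it has depth $O(\Lambda)$. This proves the second claim.

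For the first, we may assume that $h$ is below the lower bound on the length of the trunk, since otherwise the claim is trivial. The tree of depth $h$ then predicts $0$ outside $h$ slabs of width at most $\omega$. This holds for both sample sizes $m$ and $m-1$, so $\beta(m)=O(h\omega+m^{-2})$.
\end{proof}

For the distributions of Theorem~\ref{thm:main}, these results have the following consequences.
\begin{itemize}
\item[$\bullet$] The full tree has $v=\Omega(m/\log d)$ leaves and constant instability. Neither the bound $1/v$ stated in \cite{APK}, nor any other bound tending to zero with $v$, holds for CART.
\item[$\bullet$] Stability is lost with depth. We have $\beta(m)\to0$ for $h=o(m/\log d)$, while $\beta(m)$ is bounded below once $h$ exceeds a large multiple of $m/\log d$.
\item[$\bullet$] Fitting noisy labels does not by itself explain the instability. The nearest neighbor rule fits the same labels with $\beta(m)\le1/m$.
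\item[$\bullet$] With constant probability, replacing one example replaces a constant fraction of the variables tested along the trunk.
\end{itemize}

\section{Conclusion and future work}\label{sec:concl}

We proved that polynomially many irrelevant continuous features make a fully grown Gini tree unstable under the removal of a single example, with an effect that does not vanish as the sample grows. This gives a rigorous instance of Breiman's contrast between trees and nearest neighbors. The cause is the repeated doubling of a discrepancy along the main branch of the tree, which is invisible in the analysis of one split or of a fixed partition.

Our constants are poor, and the results should be read asymptotically. We have not determined the smallest dimension at which the instability appears, and we make no claim about fixed dimension. Exactly balanced noise and the entropy criterion are also open. In both cases the strict gap \eqref{eq:gap}, which forces thin slabs, has no counterpart, so the trees may have a different shape and a different stability.

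\end{document}
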